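# Sharp Competitive Ratios for Two-layer Multi-item Order Fulfillment with Time-varying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer fulfills adversarial multi-item orders from $K$ front distribution centers (FDCs) and one regional distribution center (RDC), paying fixed costs and time-varying unit costs. For $K\ge2$, Chen, Chen, Chen and Zhou (2026) determined the optimal competitive ratio within a factor of $6.473$. We give a randomized policy that, for any given FDCs, halves their guarantee up to an additive constant. We reduce the gap to $4.4$ for every network, and to $2$ up to an additive term. When the FDC fixed costs are comparable, we identify the leading constant of the optimal ratio in each of the four regimes where the cost scales separate. The main ingredient is online matching in which a request that finds no compatible unit must still consume one. We prove that the optimal miss rate of this problem is exactly $1/2$, in contrast to the classical $1/e$.

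## 1. Introduction

Local inventory makes an online order cheaper to ship, but each unit can be used only once. A retailer with several FDCs can therefore make two mistakes. It can spend local stock on an order that the RDC could have served cheaply. It can also draw from the wrong FDC, leaving later customers to be served from far away.

Chen, Chen, Chen and Zhou (2026), henceforth CCCZ, control the first mistake with a deterministic threshold on order size. They bound the second by charging every unit the largest possible variable cost. This gives the correct order of the competitive ratio. We show that both steps lose a constant factor, and we determine how much can be recovered.

### 1.1 Overview of Our Model

<u>Model.</u> We use the time-varying model of CCCZ. Shipping from center $k$ costs $f_k$ per order, where $k=0$ is the RDC, plus a unit cost in $[a,b]$. Put $f=\min_{k\ge1}f_k$, $\Gamma=\sum_{k\ge1}f_k$, and
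$$\alpha=\frac{f_0}{f+a},\qquad \beta=\frac ba,\qquad B=\sqrt{\frac{f_0}{a}},\qquad \kappa=\frac{\Gamma}{f+a}.$$
The quantity $\kappa$ does not depend on $f_0$ or $b$. It is at most $K$ when the FDC fixed costs are equal.

<u>Competitive Analysis.</u> Let $\mathfrak R^*$ be the optimal competitive ratio over all online policies, including randomized ones. Theorem 1 of CCCZ gives
$$\mathfrak R^*\le U:=\max\Big\{\beta,\ \sqrt{B^2+\tfrac{(f-b)^2}{4a^2}}-\tfrac{f-b}{2a}\Big\}.$$
Their Proposition 1 places this bound within a factor $6.473$ of optimal when $K\ge2$. To our knowledge, these are the best previous bounds.

### 1.2 Our Contributions

<u>Improved Guarantees and Sharp Constants.</u> We write $x\ll y$ for $x/y\to0$ along a sequence of cost parameters with $K$ fixed.

**Theorem 1.** *Let $K\ge2$ and $f_0>f$.*

*(a) An explicit policy has competitive ratio at most $\max\{\beta/2,\ \beta/4+B/2\}+\kappa+5$.*

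*(b) An explicit policy has competitive ratio at most $\min\{4.4\,\mathfrak R^*,\ 2\mathfrak R^*+\kappa+5\}$.*

*(c) The last column of Table 1 gives $\mathfrak R^*$ up to a factor $1+o(1)$. The constants $\gamma_K$ and $\epsilon_K$ are defined in Section 3.2. They satisfy $\gamma_2=\epsilon_2=1/4$, $\gamma_K\uparrow1/2$ and $\epsilon_K\uparrow1/e$.*

**Table 1. Summary of Our Results (leading terms)**

| Regime | CCCZ lower bound | CCCZ upper bound | Optimal ratio |
|---|---|---|---|
| (i) $\beta\ll B\ll\alpha$ | $B/4$ | $B$ | $B/2$ |
| (ii) $\beta\ll\alpha\ll B$ | $\alpha/4$ | $\alpha$ | $\alpha$ |
| (iii) $B\ll\beta\ll\alpha$, $\kappa$ bounded | $\beta/4$ | $\beta$ | $\gamma_K\beta$ |
| (iv) $1+\alpha\ll\beta$, $\kappa$ bounded | $\beta/4$ | $\beta$ | $\epsilon_K\beta$ |

The four rows cover all six orderings of $\alpha$, $\beta$ and $B$. The condition on $\kappa$ cannot be dropped from row (iii), as Remark 1 shows.

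<u>Improvement upon Existing Work.</u> Since $U\ge\max\{\beta,\ B+\beta/2-f/(2a)\}$, the bound in part (a) is at most $U/2$ plus a term independent of $f_0$ and $b$. For a single FDC, CCCZ leave a factor of $19.828$. We show that there $\mathfrak R^*=\frac12\sqrt{(f_0+b)/a}+O(1+f_1/a)$.

### 1.3 Literature Review

<u>Multi-item fulfillment.</u> Jasin and Sinha (2015) and Ma (2023) analyze LP rounding under known demand distributions. Zhao, Wang and Xin (2025) analyze a myopic policy for one FDC under adversarial demand. The closest work is CCCZ. We borrow their separation of gating from allocation, their exchange argument (in Theorem 4), and their instance of a large order followed by singletons (in Theorem 5(a)).

<u>Online matching.</u> Our allocation rule modifies RANKING of Karp, Vazirani and Vazirani (1990). Its analysis adapts the device of deleting and reinserting one vertex, used by Birnbaum and Mathieu (2008) and Devanur, Jain and Kleinberg (2013). Compulsory assignment also appears in online metric matching (Kalyanasundaram and Pruhs 1993; Khuller, Mitchell and Vazirani 1994). Chang et al. (2020) obtain a tight ratio of $1/2$ for compulsory maximum-weight assignment under known i.i.d. arrivals. Our arrivals are adversarial, and our hard instances admit an assignment in which every request is compatible.

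<u>Thresholds and cost shares.</u> Random thresholds are standard in online search (El-Yaniv et al. 2001). The way we divide a fixed cost among units follows the facility radius of Mettu and Plaxton (2003).

## 2. Model Description

Each FDC holds a finite stock of each item and is never replenished. The RDC has unlimited stock. In each period the policy observes a nonempty order and the current unit costs, which may depend on the item and the center. It must then assign every requested unit to a center that has the item. It pays the unit costs, plus $f_k$ for each center $k$ that it uses. Units are indivisible and the horizon is unknown.

<u>Competitive Ratio.</u> The instance is fixed before the policy draws its random bits. A policy's ratio $\mathfrak R$ is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over instances, where OPT is the offline optimum. Then $\mathfrak R^*$ is the infimum of $\mathfrak R$ over policies.

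From now on we scale costs so that $a=1$. Thus $b=\beta$ and $f_0=B^2$. We also assume $f_0>f$. Otherwise, using only the RDC is $b$-competitive, which for $K\ge2$ is within a factor $4$ of optimal by the proof of Theorem 5(c).

## 3. Competitive Ratio Upper & Lower Bounds for Multi-FDC Networks

Throughout this section $K\ge2$ unless stated otherwise.

### 3.1 Overview of Algorithmic Intuitions

<u>Whether to Use Local Stock.</u> We treat the FDCs as one pool. Each requested unit receives a share of the cost of shipping from the RDC. It is sent there with a probability that decreases in this share. The probability is as large as the target ratio allows in case local service was the right choice.

<u>Which FDC to Use.</u> Within the pool, each unit should come from an FDC that is currently cheap. This is an online matching problem. If the RDC is inexpensive to activate, it can absorb the requests that find no cheap FDC. Otherwise these requests must consume stock elsewhere in the pool, which causes further failures. The two cases lead to the constants $1/e$ and $1/2$.

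### 3.2 The Matching Subproblem

The FDCs hold units of a single item. An unknown number $n$ of requests arrive, where $n$ is at most the total stock. Each request has a set of neighboring FDCs. It is a *hit* if it receives a unit from a neighbor, and a *miss* otherwise. A *forced* rule must give every request a unit. A *free* rule may instead discard a request, which counts as a miss.

Let $\nu$ be the largest number of hits achievable offline. A rule has *miss rate* $\gamma$ if, on every instance,
$$\mathbb E[\text{misses}]\le\gamma n+(n-\nu).\tag{1}$$
Let $\gamma_K$ and $\epsilon_K$ be the infima of the miss rates of forced and free rules, respectively. Both are nondecreasing in $K$, and $\epsilon_K\le\gamma_K$.

It suffices to achieve (1) on *matchable* instances, those with $\nu=n$. To see this, keep a request if it can be hit simultaneously with all previously kept requests. Otherwise, declare it adjacent to every FDC. The sets of requests that can be hit simultaneously form a transversal matroid, so exactly $\nu$ requests are kept. The modified instance is matchable, and the modification hides at most $n-\nu$ misses.

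> **Algorithm 1: Two-Ended Ranking.** Give each stock unit $j$ an independent uniform label $Y_j\in[0,1]$. A request takes the available neighboring unit with the smallest label. If there is none, it takes the available unit with the *largest* label.

**Theorem 2.** *Two-Ended Ranking has miss rate $1/2$. Conversely, $\gamma_K\ge\frac12-\frac1{2m}$ whenever $m\ge2$ and $K\ge m!$. Moreover, $\gamma_2=\epsilon_2=1/4$ and $\epsilon_K\uparrow1/e$.*

*Proof.* The last sentence is proved in Section EC.1.

<u>Step I: Reduction to $n$ units.</u> Given the labels, each request chooses according to a fixed preference order. Suppose the available set of one run contains that of another. This remains true after the next request: if the unit chosen from the larger set lies in the smaller set, it is chosen there too.

Consequently, deleting stock cannot reduce the number of misses. Fix an offline matching $M$ with $\nu$ hits, and retain exactly $n$ units, including those of $M$. Every retained unit is eventually taken.

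<u>Step II: The upper bound.</u> Let $Z_u$ be the label of the unit $z$ taken by request $u$. Fix $(u,j)\in M$ and a number $y<Z_u$ distinct from all labels. We claim that *if $Y_j$ is replaced by $y$, then $j$ is taken in a hit.*

Consider a third run in which $j$ is deleted, and let $A$ be its available set just before a given request. The original run then has $A$ and exactly one more unit available. Until $j$ is taken, the modified run has $A\cup\{j\}$ available.

Suppose that in the modified run a request $u'$ preceding $u$ takes $j$ in a miss. Then $u'$ has no neighbor in $A$, and all labels in $A$ are below $y$. In the original run, $z$ is still available and has label $Z_u>y$, so the available set is $A\cup\{z\}$. There $u'$ takes $z$, either as its only available neighbor or as the unit with the largest label. This contradicts the fact that $u$ takes $z$.

Hence, in the modified run, either $j$ is taken in a hit before $u$ arrives, or $j$ is available to $u$. In the second case, the choice of $u$ in the original run shows that all its neighbors in $A$ have labels at least $Z_u>y$. So $u$ takes $j$, which proves the claim.

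Now draw $y$ uniformly and independently. The modified labels have the original distribution, so $j$ is taken in a hit with probability at least $\mathbb E Z_u$. All $n$ units are taken, so $\sum_u\mathbb EZ_u=n/2$. Therefore
$$\mathbb E[\text{hits}]\ge\sum_{(u,j)\in M}\mathbb EZ_u\ge\frac n2-(n-\nu).$$

<u>Step III: A price martingale.</u> Consider a random path of $m-1$ up and down moves. The first move is fair. After $r\ge1$ moves, the next one repeats the last direction with probability $\frac{r+1}{r+2}$. (This is a simple random walk observed each time its range grows.)

The *price* starts at $0$. After $h$ up moves and $\ell$ down moves, it equals $h$ if the last move was up and $-\ell$ otherwise. With $r=h+\ell$,
$$\tfrac{r+1}{r+2}(h+1)-\tfrac1{r+2}(\ell+1)=h.$$
The symmetric identity holds after a down move, so the price is a martingale.

All path probabilities are multiples of $1/m!$. List $K=m!$ paths with exactly these frequencies. Assign them by a uniformly random bijection to $K$ FDCs, each holding one unit.

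Process the prefixes of length less than $m-1$ in increasing order of their number of down moves, breaking ties by increasing length. Processing a prefix reveals the next move of every FDC whose history equals that prefix. Given the revealed moves, the bijection is uniform among the consistent ones. Hence the price of each FDC is a martingale with respect to all revealed information.

<u>Step IV: The lower bound.</u> Each listed path generates one request. The request arrives just after the path's last up move is revealed, or at the start if there is no up move. Its neighbors are the FDCs whose current history equals that of the path. The requests depend only on revealed moves, and the bijection shows that they are matchable.

Consider the request of a path with $h$ up moves. All its neighbors have price $h$. If $h=0$, every price is $0$. Otherwise the prefix just processed has $\ell\le m-1-h$ down moves, so every price is at least $-\ell-1\ge h-m$. In both cases,
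$$m\cdot\mathbb I(\text{miss})+(\text{current price of the FDC used})\ge h.$$

A forced rule uses each FDC exactly once. Given the rule's random bits, it does so at a bounded stopping time. By optional stopping, the prices in this inequality sum to zero in expectation. By symmetry, the values $h$ sum to $K(m-1)/2$. The expected number of misses is thus at least $K(m-1)/(2m)$. ∎

### 3.3 Formal Introduction of the Pooled Gating Policy

The policy has three parameters:

- a portion $g\in[0,f_0-f]$ of the RDC fixed cost;
- a matching rule with miss rate $\gamma$, which must be forced unless $g=0$;
- a target $\rho\ge v:=\gamma b+5$.

By Theorem 2, $\gamma\ge1/4$. Define the nonincreasing function
$$q(w)=1\ \text{ for }w\le\rho,\qquad q(w)=\frac{\rho-v}{w-v}\ \text{ for }w>\rho.$$

> **Algorithm 2: Pooled Gating.** Run one copy of the matching rule for each item. For each order:
> 1. Let $c_u$ be the RDC unit cost of requested unit $u$. Solve $\sum_u(\omega-c_u)^+=g$ for $\omega$, taking $\omega=0$ if $g=0$. Give $u$ the *share* $w_u=\max\{c_u,\omega\}$.
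> 2. Draw one uniform $\xi\in[0,1]$. *Send* to the RDC all units with $\xi\le q(w_u)$. The other units are *pooled*.
> 3. Pass each pooled unit to its item's rule. Its neighbors are the FDCs with unit cost at most $5$. The RDC ships any discarded request.
> 4. Once an item's rule has received as many requests as that item's total initial FDC stock, further pooled units of the item *overflow* to the RDC.

With Two-Ended Ranking, the policy needs only sorting and $O(K)$ comparisons per requested unit.

**Lemma 1.** *Suppose $\theta\ge0$ satisfies $\theta g\le f_0-f-g$ and*
$$\frac{w-\rho}{w-v}\,(g+2b)\le\rho\,\big(w-1+\theta(w-b)^+\big)\qquad\text{for all }w>\rho.\tag{2}$$
*Then Pooled Gating has $\mathfrak R\le\rho+\kappa+(f_0-g-\rho f)^+/(f+1)$.*

*Proof.* Fix an optimal offline plan. Call a requested unit *regional* if this plan ships it from the RDC. Call it *near* if the plan ships it from a neighboring FDC, and *far* otherwise.

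<u>Step I: Charging the policy.</u> Charge $\Gamma+f_0-g$ to every order. It remains to pay the unit costs, and $g$ for each order that uses the RDC.

If any unit of an order is sent, then all units with $w_u=\omega$ are sent. The shares of the sent units therefore add up to $g$ plus their unit costs. Charge each sent unit its share.

Now condition on all draws $\xi$. This fixes the input of every matching rule. For one item, let $p_0$ and $p_1$ count the pooled regional and pooled far units, and let $n$ count the requests passed to the rule. The offline assignment of the near requests shows that $n-\nu\le p_0+p_1$. By (1), these $n$ requests have expected variable cost at most
$$5n+b(\gamma n+p_0+p_1)=vn+b(p_0+p_1).$$
The near and far units fit within the total FDC stock, so at most $p_0$ units overflow. Each costs at most $g+b$.

It therefore suffices to charge a pooled unit $v$ if it is near, $v+b$ if it is far, and $v+g+2b$ if it is regional.

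<u>Step II: Dividing the offline cost.</u> For a near or far unit, let $z_u$ be its offline unit cost. For a regional unit, let
$$z_u=w_u+\theta(w_u-b)^+\le c_u+(1+\theta)(w_u-c_u).$$
Within an order, $\sum_u(w_u-c_u)=g$ and $(1+\theta)g\le f_0-f$. So the offline cost of the order is at least $f+\sum_uz_u$, and every $z_u\ge1$.

<u>Step III: Comparison.</u> We show that the expected charge of $u$ is at most $\rho z_u$. If $w_u\le\rho$, the charge is $w_u\le\rho$. Otherwise $q(w_u)w_u+(1-q(w_u))v=\rho$, and there are three cases.

- A near unit has expected charge $\rho$.
- A far unit has expected charge at most $\rho+b\le5\rho$, and $z_u>5$.
- A regional unit has expected charge $\rho+\frac{w_u-\rho}{w_u-v}(g+2b)$, which is at most $\rho z_u$ by (2).

The expected charge of an order is thus at most
$$\rho\Big(f+\sum_uz_u\Big)+\Gamma+(f_0-g-\rho f)^+.$$
Its offline cost is at least $f+\sum_uz_u\ge f+1$, and the lemma follows. ∎

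### 3.4 Scenario-specific Instantiations

Define $\Psi(V,B)=V$ if $B\le V$, and $\Psi(V,B)=B^2/(2B-V)$ otherwise. Then
$$V\le\Psi(V,B)\le\max\{V,(V+B)/2\}.\tag{3}$$
Also define
$$L=\max\Big\{1,\ \frac b4,\ \sup_{w>0}\frac{f_0}{f+(f+2)(1-b/w)^++w+f_0/w}\Big\}.\tag{4}$$
We will see that $L\le\mathfrak R^*$.

**Theorem 3.** *Pooled Gating can be tuned to achieve each of the following.*

*(a) $\mathfrak R\le\Psi(\gamma b,B)+\kappa+5$, with any forced rule of miss rate $\gamma$.*

*(b) $\mathfrak R\le\gamma b+\alpha+\kappa+5$, with any free rule of miss rate $\gamma$.*

*(c) $\mathfrak R\le2L+\kappa+5$, with Two-Ended Ranking.*

*Proof.* In each case we verify (2) and apply Lemma 1.

<u>Part (a).</u> Let $V=\gamma b$ and $\psi=\Psi(V,B)$. Take $g=f_0-f$, $\theta=0$ and $\rho=\psi+5$. The quantity $S=(\sqrt\psi+\sqrt{\psi-V})^2$ equals $V$ if $B\le V$, and $2B-V$ otherwise. So $S\ge\psi\ge b/4$ and $\psi S\ge f_0$. For $x=w-\rho>0$, the AM–GM inequality gives
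$$\frac{(w-1)(w-v)}{w-\rho}=\frac{(x+\psi+4)(x+\psi-V)}{x}\ge\big(\sqrt{\psi+4}+\sqrt{\psi-V}\big)^2\ge S+4.$$
Since $\rho(S+4)\ge f_0+9\psi\ge g+2b$, condition (2) holds.

<u>Part (b).</u> Take $g=\theta=0$ and $\rho=v$. Then (2) follows from $\rho(\rho-1)\ge9\gamma b\ge2b$.

<u>Part (c).</u> Let $R=2L$, $\rho=R+5$ and $g=(f_0-(R+1)f)^+$. Then $b\le2R$, $\rho\ge v$ and $f_0-g\le\rho f$. As $\frac{w-\rho}{w-v}\le1$ and $2b\le4R$, condition (2) follows once we show
$$g\le R(R+2)+R\theta(R-b)^+.\tag{5}$$
If $g\le R^2$, take $\theta=0$. Otherwise put $y=g/R>R$ and $\theta=f/y$, so that $\theta g=Rf=f_0-f-g$. Using $f_0\ge R(y+f)$, and then (4) at $w=y$,
$$(y+f)\Big(2-\frac Ry\Big)\le f_0\Big(\frac2R-\frac1y\Big)\le f+f\Big(1-\frac by\Big)^++2+y.$$
Rearranging gives
$$y\le R+2+f\Big[\Big(1-\frac by\Big)^+-\Big(1-\frac Ry\Big)\Big]\le R+2+\theta(R-b)^+.$$
Multiplying by $R$ yields (5). ∎

When $\kappa$ is large, we instead randomize the threshold in the policy of CCCZ.

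> **Algorithm 3: Randomized Order-Size F-Priority.** Let $r=\frac12\big(b+\sqrt{b^2+f_0}\big)$. Accept an order of $s$ units with probability $p=\min\{1,r/s\}$. Ship each unit of an accepted order from the center with the smallest fixed cost that has the item. Ship all other orders from the RDC.

**Theorem 4.** *For every $K\ge1$, Algorithm 3 has $\mathfrak R\le r\le B/2+\beta$.*

*Proof.* Bound the fixed costs of an accepted order by charging $f_k$ to each unit shipped from center $k$. For each item, the accepted requests consume the stock with the smallest values $f_k$. So their total charge is at most what it would be under the offline assignment. This is the exchange argument in Claim 1 of CCCZ.

Under the offline assignment, an order with $s$ units and total fixed cost $h$ is charged at most $sh$. Since $1-p\le s/(4r)$, this order contributes at most
$$psh+(1-p)f_0+sb\le rh+s\Big(\frac{f_0}{4r}+b\Big)=r(h+s)$$
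to our bound on the expected cost. Its offline cost is at least $h+s$. ∎

**Lower Bound.** The following bounds hold for all randomized policies. They are proved in Section EC.2.

**Theorem 5.** *(a) For $K\ge1$ and every $w>0$,*
$$\frac1{\mathfrak R^*}\le\frac1w+\frac{w+f}{f_0+b}+\frac{f+2}{f_0}\Big(1-\frac bw\Big)^+.$$
*In particular, $\mathfrak R^*\ge\frac12\big(\sqrt{f_0+b}-f-1\big)$.*

*(b) For $K\ge1$ and every integer $1\le m\le f_0$,*
$$\mathfrak R^*\ge\frac m{m+1}\cdot\frac{f_0}{f+2\sqrt{mf_0}+m+1}.$$

*(c) For $K\ge2$, $\mathfrak R^*\ge\epsilon_Kb$. Moreover, for each $\delta>0$ there is an $n_0$, depending only on $K$ and $\delta$, such that*
$$\mathfrak R^*\ge(\gamma_K-\delta)\,b\,\frac{s}{\Gamma+s}\qquad\text{for every integer }1\le s\le\frac{f_0}{n_0b}.$$

Parts (a) and (c), together with $\epsilon_K\ge1/4$, give $L\le\mathfrak R^*$. The next comparison is proved in Section EC.3.

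**Proposition 1.** *Either Algorithm 3 or the RDC-only policy has $\mathfrak R\le4.4L$.*

*Proof of Theorem 1.* Part (a) follows from Theorem 3(a) with $\gamma=1/2$, together with (3). Part (b) follows from Theorem 3(c), Proposition 1 and $L\le\mathfrak R^*$. For part (c), Theorem 2 gives the constants, and we treat the four rows in turn.

- **Row (i).** Here $f+1\ll B$. Apply Theorems 4 and 5(a).
- **Row (ii).** Here $1\ll B\ll f$, so $f_0/f\sim\alpha$. The RDC-only policy has ratio at most $\max\{f_0/f,b\}\sim\alpha$. Theorem 5(b), with $m$ fixed but arbitrarily large, matches it.
- **Row (iii).** Here $\beta\to\infty$, since $1\le\beta\ll\alpha\le B^2$ and $B\ll\beta$. Apply Theorem 3(a) with $\gamma\downarrow\gamma_K$. In Theorem 5(c), take $s=\lfloor f_0/(n_0b)\rfloor$. Then $\beta\ll\alpha$ gives $\Gamma=\kappa(f+1)\ll s$.
- **Row (iv).** Apply Theorem 3(b) with $\gamma\downarrow\epsilon_K$, and Theorem 5(c). ∎

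**Remark 1.** Row (iii) needs a condition on $\kappa$. Let $K=2$, $f_1=0$, $f_2=f_0$ and $B\ll b\ll f_0$. Each FDC holds one unit of each of $s$ items. The first order requests all items, at unit cost $1$ from either FDC and $b$ from the RDC.

With probability $\delta=b/f_0$, the items are then ordered singly at unit cost $1$. Otherwise they are ordered together, at unit cost $1$ from FDC 2 and $b$ elsewhere. Whichever center first ships an item, that item costs at least $(1-\delta)b$ in expectation. Since $\mathrm{OPT}\le f_0+2s$, we get $\mathfrak R^*\ge(1-o(1))b/2$, although $\gamma_2=1/4$.

## 4. Refinements for Single-FDC Settings

With one FDC no matching is needed, and the gate can be applied to cost differences.

**Theorem 6.** *For $K=1$,*
$$\tfrac12\big(\sqrt{f_0+b}-f_1-1\big)\le\mathfrak R^*\le\tfrac12\big(\sqrt{f_0+b}+3\big).$$

*Proof.* The lower bound is Theorem 5(a). For the upper bound, let $\rho=\frac12(1+\sqrt{f_0+b})$, so that $4\rho(\rho-1)=f_0+b-1$.

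Let $e_u$ be the FDC unit cost of $u$, and let $e_u+d_u$ be its RDC unit cost. In each order, solve $\sum_u(\omega-d_u)^+=f_0$ and set $w_u=\max\{d_u,\omega\}$. Draw a uniform $\xi\in[0,1]$ and send $u$ to the RDC if $\xi w_u\le\rho-1$. Pool the other units, and ship them from the FDC while its stock lasts.

Charge every unit $e_u$, and charge each sent unit $w_u$ in addition. As in Lemma 1, there are no more overflows than pooled regional units. Each overflow costs at most $f_0+b-1$ extra, so we charge this amount to each pooled regional unit. These charges cover everything except the FDC fixed costs, which total at most OPT because $f_1<f_0$.

Put $z_u=e_u+w_u$ for regional units and $z_u=e_u$ for the others. Then $z_u\ge1$ and $\sum_uz_u\le\mathrm{OPT}$.

If $w_u\le\rho-1$, the charge is $e_u+w_u\le\rho z_u$. Otherwise the expected charge, apart from overflow, is $e_u+\rho-1\le\rho e_u$. A regional unit has the further expected charge
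$$\Big(1-\frac{\rho-1}{w_u}\Big)\,4\rho(\rho-1)\le\rho w_u.$$
Thus $\mathbb E[\mathrm{ALG}]\le(\rho+1)\,\mathrm{OPT}$. ∎

## 5. Conclusion

A randomized gate halves the loss from spending local stock too early. A randomized matching rule at least halves the loss from choosing the wrong FDC. When the RDC is too expensive to absorb unmatched requests, those requests should take the stock ranked last.

Three questions remain open. We characterize $\gamma_K$ and $\epsilon_K$ for every $K$, but evaluate them only for $K=2$ and in the limit. Between the regimes of Table 1, our general guarantee is Theorem 1(b), which does not give a sharp constant. Finally, the constant in row (iii) is unknown when the FDC fixed costs differ widely.

## Electronic Companion: Omitted Proofs

### EC.1 Remainder of the Proof of Theorem 2

We use two results of Karp et al. (1990); see also Birnbaum and Mathieu (2008).

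- RANKING, which is a free rule, makes at least $(1-1/e)\nu$ hits in expectation.
- For every online rule, some matchable instance with $K$ single-unit FDCs and $K$ requests yields at most $(1-1/e)K+o(K)$ expected hits.

Together they give $\epsilon_K\uparrow1/e$.

Now let $K=2$ and give each FDC one unit. Send a request adjacent to both FDCs, then a request adjacent to a uniformly random one. Every rule has at least $1/2$ expected misses, so $\epsilon_2\ge1/4$.

For the upper bound, choose a preferred FDC uniformly at random, once. Serve each request from a stocked neighbor, breaking ties toward the preferred FDC. If no neighbor has stock, use the other FDC.

Consider a matchable instance with stocks $I_1,I_2$. Let $n_k\le I_k$ count the requests adjacent only to FDC $k$, and let $n_{12}$ count those adjacent to both. Let $M_k$ be the number of misses when FDC $k$ is preferred.

Suppose FDC 1 is preferred. No miss occurs while both FDCs have stock. If FDC 2 runs out first, it was emptied by requests adjacent only to it. No such request remains, so $M_1=0$. If FDC 1 runs out first, after serving $x\le n_{12}$ requests adjacent to both, then $M_1=n_1-(I_1-x)$. By symmetry,
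$$M_k\le\min\{n_k,\ (n_k+n_{12}-I_k)^+\}\le n_{12}\qquad(k=1,2).$$
If both $M_k$ are positive, their sum is at most $n+n_{12}-I_1-I_2\le n_{12}$. So in all cases $M_1+M_2\le\min\{n_1+n_2,\ n_{12}\}\le n/2$, and $\gamma_2\le1/4$. ∎

### EC.2 Proof of Theorem 5

In parts (a) and (b), only a cheapest FDC has stock. It holds one unit of each item, at unit cost $1$. We exhibit a random instance and bound $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ from below for every policy.

<u>Part (a).</u> Let $\Lambda=f_0+b$. Since $\mathfrak R^*\ge1$, we may assume $1<w<\Lambda$. The first order requests $s$ distinct items, with RDC unit cost $c$. With probability $\delta$, each item is then ordered singly, with RDC unit cost $b$.

If the policy ships $j$ units of the first order from the RDC, its expected cost is at least
$$f_0\,\mathbb I(j>0)+jc+\delta\Lambda(s-j).\tag{6}$$
An offline plan can use the RDC for the first order exactly when the singletons follow. Hence
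$$\mathbb E[\mathrm{OPT}]\le f+s+\delta(f_0+sc+sf).\tag{7}$$

*Case 1: $w\le b$.* Take $c=w$ and $\delta=w/\Lambda$. Then (6) is at least $sw$. Divide (7) by $sw$ and let $s\to\infty$.

*Case 2: $w>b$.* Put $\sigma=f_0/(w-b)$ and $W=\sigma w=f_0+\sigma b$. Take
$$s=\lceil\sigma\rceil,\qquad c=\max\{1,\ b\sigma/s\},\qquad\delta=\frac W{s\Lambda}\le\frac w\Lambda.$$
For $j=0$, expression (6) equals $W$. For $j>0$, it is at least $f_0+\min\{b\sigma,W\}=W$. Since $f_0+sc\le W+1$, inequality (7) gives
$$\mathbb E[\mathrm{OPT}]\le f+2+\frac Ww+\frac{W(w+f)}\Lambda.$$
Divide by $W$ and use $1/W=(1-b/w)/f_0$.

For the final assertion, take $w=\sqrt\Lambda$. Then $(1-b/w)^+\le1-b/w^2=f_0/\Lambda$, so
$$\mathfrak R^*\ge\frac{\Lambda}{2(\sqrt\Lambda+f+1)}\ge\frac{\sqrt\Lambda-f-1}2.$$

<u>Part (b).</u> Let $s=\lceil\sqrt{mf_0}\rceil\ge m$. For $t=1,\dots,T$, order $t$ requests $s$ new items. After it is served, it is *marked* independently with probability $m/s$. If it is marked, its $i$th new item is also added to order $t+i$, for each $i\le s$ with $t+i\le T$.

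Call an order *local* if the policy serves it without the RDC, and let $N$ count the local orders. A marked local order exhausts its new items, so none of the next $s$ orders is local. These windows are disjoint, and only the last can extend past $T$. The expected number of marked local orders is $(m/s)\mathbb EN$. Hence $(1+m)\mathbb EN\le T+s$, and
$$\mathbb E[\mathrm{ALG}]\ge f_0\Big(T-\frac{T+s}{m+1}\Big).$$

An offline plan can send the marked orders to the RDC and serve the rest from the FDC, because each item appears in at most one unmarked order. Its expected cost per order is at most
$$f+\frac{mf_0}s+s+m\le f+2\sqrt{mf_0}+m+1.$$
Let $T\to\infty$.

<u>Part (c).</u> Let $\eta$ denote $\gamma_K$ for forced rules and $\epsilon_K$ for free rules. A rule is specified by a distribution over finitely many actions at each of countably many histories. The set of rules is therefore compact in the product topology. The expected number of misses on any one instance is continuous on this set.

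By the reduction in Section 3.2, no rule has at most $(\eta-\delta)n$ expected misses on all matchable instances. By compactness, there is a finite family of matchable instances such that every rule exceeds this bound on one of them. Let $n_0$ be the largest number of requests in this family.

Given a fulfillment policy, construct a rule as follows. Simulate the policy with $s$ items, each having the stock of the matching instance. Turn each request into an order for one unit of every item. The unit cost is $1$ at neighboring FDCs, and $b$ at all other centers. Choose an item uniformly at random and copy the policy's decisions for that item. When the policy ships that item from the RDC, a free rule discards the request, and a forced rule proceeds arbitrarily from then on.

Let $M_i$ be the number of misses when item $i$ is chosen. In the free case, each miss is a unit shipped at cost $b$, so $\mathrm{ALG}\ge b\sum_iM_i$. In the forced case, the same holds if the RDC is never used. If it is used and $f_0\ge n_0sb$, then again $\mathrm{ALG}\ge f_0\ge b\sum_iM_i$.

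Hence, on some instance of the family, $\mathbb E[\mathrm{ALG}]\ge sb(\eta-\delta)n$, while $\mathrm{OPT}\le n(\Gamma+s)$. This proves the forced bound. In the free case, let $s\to\infty$ and then $\delta\to0$. ∎

### EC.3 Proof of Proposition 1

Recall that $b\le4L$. If $f_0\le4.4Lf$, the RDC-only policy has ratio at most $\max\{f_0/f,b\}\le4.4L$.

Otherwise, let $\mu=\min\{1,b/B\}$. Taking $w=B$ in (4) gives $B^2\le L\big[(2-\mu)f+2(1-\mu)+2B\big]$. Since $Lf<B^2/4.4$,
$$\frac{2.4+\mu}{4.4}\,B\le L\Big(2+\frac{2(1-\mu)}B\Big).$$

*Case 1: $\mu=1$.* Then $B\le2.6L$, and the ratio in Theorem 4 satisfies
$$r\le\tfrac12\big(4+\sqrt{16+2.6^2}\big)L<4.4L.$$

*Case 2: $\mu<1$.* Then $1/B\le\mu$, so $2(1-\mu)/B\le1/2$ and $B\le11L/(2.4+\mu)$. Therefore
$$r=\frac B2\big(\mu+\sqrt{1+\mu^2}\big)\le\frac{5.5\,(1+1.5\mu)}{2.4+\mu}\,L<4.1L.\qquad∎$$
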